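\documentclass{amsproc}
\usepackage{amsmath}
\usepackage{amsfonts}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\newcommand{\vol}{\mathrm{vol}_{d}}

\begin{document}
\title{The floating body and its distance from an ellipsoid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In every dimension $d$ we construct a centrally symmetric convex body whose floating bodies $K_{\delta}$, $0<\delta<e^{-1}$, have Banach-Mazur distance of order $\min\{\log\delta^{-1},\sqrt{d}\}$ from the Euclidean ball, matching the known upper bound. We also determine, up to universal constants, the largest such distance for unconditional bodies when $\delta<e^{-1}$ and for arbitrary convex bodies when $\delta<(d/(d+1))^{d}$.
\end{abstract}

\maketitle

\section{Introduction}

Consider a convex body $K\subset\mathbb{R}^{d}$ and a random vector $X$ with the uniform distribution on $K$. The \textit{depth} of a point $x\in\mathbb{R}^{d}$ is
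\[
D_{K}(x)=\inf_{\theta\in S^{d-1}}\mathbb{P}\{\langle X-x,\theta\rangle\geq0\}
\]
and the \textit{floating body} of Sch\"{u}tt and Werner \cite{SW1} is $K_{\delta}=\{x:D_{K}(x)\geq\delta\}$. It is what remains of $K$ once all caps of relative volume less than $\delta$ have been removed. The subject of this paper is how well $K_{\delta}$ can be approximated by an ellipsoid.

Call $K$ isotropic if $\mathbb{E}X=0$ and $\mathrm{cov}(X)=L_{K}^{2}I_{d}$. Fresen \cite{Fr1} showed (lemma 3 and the proof of theorem 1 there) that for such a body and for $\delta\in(0,e^{-1})$,
\begin{equation}
(e^{-1}-\delta)L_{K}B_{2}^{d}\subset K_{\delta}\subset10\log(2\delta^{-1})L_{K}B_{2}^{d}  \label{sandwich}
\end{equation}
He used these inclusions to restate the hyperplane conjecture as a bound on the size of $K_{\delta}$. That conjecture is now a theorem of Klartag and Lehec \cite{KL}. The inclusions also bound the Banach-Mazur distance $d_{BM}(K_{\delta},B_{2}^{d})$. Here $L_{K}$ cancels, so the resolution of the conjecture does not improve the bound.

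For centrally symmetric $K$, the fact that this distance is bounded in terms of $\delta$ alone is due to Milman and Pajor \cite{MP}, and is discussed in section 5 of \cite{Fr1}. Paouris and Werner (\cite{PW}, corollary 2.3) obtained the logarithmic dependence on $\delta$. Together with John's theorem, their result or (\ref{sandwich}) gives
\begin{equation}
d_{BM}(K_{\delta},B_{2}^{d})\leq C\min\{\log\delta^{-1},\sqrt{d}\}  \label{known}
\end{equation}
for symmetric $K$ and $\delta\leq1/4$, and (\ref{centroid}) below extends this to $\delta<e^{-1}$.

There are reasons to expect $\sqrt{\log\delta^{-1}}$ in place of $\log\delta^{-1}$. When $\delta=e^{-d}$ this is John's theorem. It is also the answer for the cube, and we know of no earlier symmetric example that does worse. For small $\delta$ the product of an interval and a high dimensional cross-polytope attains the order of both radii in (\ref{sandwich}), but the discrepancy is reduced by stretching the interval. Our main result is that (\ref{known}) is nevertheless sharp, and that a single body attains it for all $\delta$ at once.

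\begin{theorem}
There is a universal constant $c>0$ with the following property. For every $d\in\mathbb{N}$ there exist an orthonormal basis $v_{1},\ldots,v_{d}$ of $\mathbb{R}^{d}$ and a convex body $K=-K\subset[-1,1]^{d}$ such that for all $\delta\in(0,e^{-1})$ and all $j$,
\begin{equation}
c\min\{\log\delta^{-1},\sqrt{d}\}\,v_{j}\in K_{\delta}  \label{spikes}
\end{equation}
Consequently, for all such $\delta$,
\begin{equation}
d_{BM}(K_{\delta},B_{2}^{d})\geq c\min\{\log\delta^{-1},\sqrt{d}\}  \label{main}
\end{equation}
\end{theorem}

Thus the marginals of $K$ along one orthonormal basis are bounded, while along another they have exponential tails out to distance $c\sqrt{d}$. No linear map can reconcile the two. Already at $\delta=e^{-\sqrt{d}}$ the floating body is, up to a constant, as far from an ellipsoid as a symmetric body can be.

The $L_{p}$ centroid body $Z_{p}(K)$ has support function $(\mathbb{E}|\langle X,\theta\rangle|^{p})^{1/p}$. For symmetric $K$ it is equivalent to $K_{\delta}$ when $p=\log\delta^{-1}$ \cite{PW}. The body in theorem 1 therefore satisfies
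\[
d_{BM}(Z_{p}(K),B_{2}^{d})\geq c\min\{p,\sqrt{d}\}\qquad(p\geq1)
\]
Hence for $2\leq p\leq\sqrt{d}$ no other ellipsoid improves the order of the classical inclusions $Z_{2}(K)\subset Z_{p}(K)\subset CpZ_{2}(K)$. This contrasts with what is known about centroid bodies on average (see e.g. \cite{GSTV}). For instance, by recent estimates of Brazitikos (\cite{Br}, theorem 7.1), the product of the mean norm and the mean width of $Z_{p}(K)$ is bounded whenever $K$ is isotropic and $1\leq p\leq d/\log(ed)$.

The next theorem explains why the usual examples do not reveal this behavior. A body is \textit{unconditional} if it is invariant under all changes of sign of the coordinates.

\begin{theorem}
There are universal constants $c,C>0$ such that for all $d\in\mathbb{N}$, all unconditional convex bodies $K\subset\mathbb{R}^{d}$ and all $\delta\in(0,e^{-1})$,
\[
d_{BM}(K_{\delta},B_{2}^{d})\leq C\min\{\sqrt{\log\delta^{-1}},\sqrt{d}\}
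\]
For the cube the reverse inequality holds with $c$ in place of $C$.
\end{theorem}

Without symmetry, the ratio of the radii in (\ref{sandwich}) has a second source of growth, the factor $(e^{-1}-\delta)^{-1}$. Unlike the logarithm, this factor can be improved, and the correct exponent is $-1/2$. Put $\gamma_{d}=(d/(d+1))^{d}\in(e^{-1},1/2]$. By Gr\"{u}nbaum's inequality \cite{Gr}, $K_{\delta}$ has interior points whenever $\delta<\gamma_{d}$.

\begin{theorem}
There are universal constants $c,C>0$ such that for all $d\in\mathbb{N}$, all convex bodies $K\subset\mathbb{R}^{d}$ and all $\delta\in(0,\gamma_{d})$,
\[
d_{BM}(K_{\delta},B_{2}^{d})\leq C\min\left\{\frac{\log\delta^{-1}}{\sqrt{\gamma_{d}-\delta}},\,d\right\}
\]
For the simplex the reverse inequality holds with $c$ in place of $C$.
\end{theorem}

\section{Preliminaries}

The letters $c,C,c_{1},C_{1}$ stand for positive universal constants, and $c,C$ may change from line to line. We write $Q=[-1,1]^{d}$, and $h_{T}$ for the support function of $T$. The distance $d_{BM}(T,B_{2}^{d})$ is the infimum of all $\lambda$ for which
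\begin{equation}
z+\mathcal{E}\subset T\subset z^{\prime}+\lambda\mathcal{E}  \label{BM}
\end{equation}
holds for some points $z,z^{\prime}$ and some ellipsoid $\mathcal{E}$ centered at the origin. By John's theorem it is at most $d$, and at most $\sqrt{d}$ if $T$ is symmetric.

\begin{lemma}
\label{trace}
If a convex body $T\subset Q$ contains $\pm sv_{1},\ldots,\pm sv_{d}$, where $(v_{j})$ is an orthonormal basis, then $d_{BM}(T,B_{2}^{d})\geq s$.
\end{lemma}

\begin{proof}
Comparing widths in (\ref{BM}) gives $h_{\mathcal{E}}(e_{i})\leq1$ and $\lambda h_{\mathcal{E}}(v_{j})\geq s$. The quadratic form $h_{\mathcal{E}}^{2}$ has the same trace in both bases, so $ds^{2}/\lambda^{2}\leq d$.
\end{proof}

The marginals of $X$ have log-concave densities and log-concave tail functions. In particular $D_{K}$, being an infimum of log-concave functions, is log-concave. If $A\subset K$ is symmetric about a point $x$, then every half-space containing $x$ contains at least half of $A$, so
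\begin{equation}
D_{K}(x)\geq\frac{\vol(A)}{2\,\vol(K)}  \label{half}
\end{equation}

We call $K$ \textit{normalized} if it is isotropic with $L_{K}=1$. This can be arranged by an affine map, and such maps commute with $K\mapsto K_{\delta}$. A log-concave density on $\mathbb{R}$ with variance at least one is bounded by $1$ (\cite{LV}, lemma 5.5). Hence $D_{K}$ is $1$-Lipschitz when $K$ is normalized. Gr\"{u}nbaum's inequality says that the centroid has depth at least $\gamma_{d}$, so for normalized $K$ and $\delta<\gamma_{d}$,
\begin{equation}
(\gamma_{d}-\delta)B_{2}^{d}\subset K_{\delta}  \label{inner}
\end{equation}

Finally we recall theorem 2.2 of \cite{PW} in the form that we need. If $K=-K$, $p=\log\delta^{-1}\geq1$ and $p\leq k\leq2p$, then
\begin{equation}
cZ_{k}(K)\subset K_{\delta}\subset eZ_{k}(K)  \label{centroid}
\end{equation}
Indeed, let $\xi=\langle X,\theta\rangle$ and define $q$ by $\mathbb{P}\{\xi\geq q\}=\delta$. Then $\mathbb{P}\{|\xi|\geq q\}=2\delta\in[e^{-k},e^{-k/8}]$, and by log-concavity $\mathbb{P}\{|\xi|\geq sq\}\leq e^{-sk/8}$ for $s\geq1$. Thus $q/e\leq||\xi||_{L_{k}}\leq Cq$.

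\section{Symmetric bodies}

Fix an orthonormal basis with $||v_{j}||_{\infty}\leq\sqrt{2/d}$ for all $j$. In any dimension one may take the Hartley basis,
\[
\langle v_{j},e_{i}\rangle=d^{-1/2}\left(\cos(2\pi ij/d)+\sin(2\pi ij/d)\right)
\]
Let $P=\mathrm{conv}\{\pm v_{1},\ldots,\pm v_{d}\}$, the unit ball of the norm $||x||_{P}=\sum_{j}|\langle x,v_{j}\rangle|$.

The main task is to find a symmetric convex body that contains $dP$ and yet keeps a fixed proportion of its volume inside a cube of bounded side. We start from the density proportional to $\exp(-||x||_{P})$, which gives $Q$ mass at least $e^{-d}$. We then raise the mass of the cube in stages, each of which makes the density slightly steeper and the cube slightly larger. The costs of the stages decay geometrically, so their sum does not depend on $d$. This pattern is familiar from Spencer's theorem on discrepancy \cite{Sp}. Iterated corrections were also used by Ghazi, Kumar and Manurangsi \cite{GKM} to keep the noise of a differentially private mechanism inside a small cube.

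We need a covering estimate of a standard kind. The proof combines Maurey's empirical method (see \cite{Ca}) with a lattice count (compare \cite{Sc}).

\begin{lemma}
\label{cover}
For each integer $1\leq m\leq d$, the body $P$ can be covered by at most $(3ed/m)^{2m}$ translates of $\varepsilon_{m}Q$, where $\varepsilon_{m}=4d^{-1/4}m^{-3/4}$.
\end{lemma}

\begin{proof}
The set $\Gamma=\{k\in\mathbb{Z}^{d}:||k||_{1}\leq m\}$ has at most $\binom{2d+m}{m}\leq(3ed/m)^{m}$ elements. Given $x\in P$, let $Z_{1},\ldots,Z_{m}$ be independent random vertices of $P$ with mean $x$, and set $r=x-m^{-1}\sum_{l}Z_{l}$. Each coordinate $r_{i}$ is the average of $m$ independent centered variables bounded by $2\sqrt{2/d}$. Hence
\[
\mathbb{E}\sum_{i=1}^{d}r_{i}^{4}\leq d\cdot\frac{3}{m^{2}}\cdot\frac{64}{d^{2}}\leq m\varepsilon_{m}^{4}
\]
Fix an outcome with $\sum_{i}(r_{i}/\varepsilon_{m})^{4}\leq m$ and round each $r_{i}/\varepsilon_{m}$ towards zero to an integer $k_{i}$. Then $|k_{i}|\leq(r_{i}/\varepsilon_{m})^{4}$, so $k\in\Gamma$. Also $\sum_{l}Z_{l}=\sum_{j}k_{j}^{\prime}v_{j}$ for some $k^{\prime}\in\Gamma$. Therefore
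\[
x\in m^{-1}\sum_{j}k_{j}^{\prime}v_{j}+\varepsilon_{m}k+\varepsilon_{m}Q
\]
and there are at most $(3ed/m)^{2m}$ pairs $(k,k^{\prime})$.
\end{proof}

Let $\mu_{V}$ denote the probability measure with density proportional to $e^{-V}$. We say that an even convex function $V:\mathbb{R}^{d}\rightarrow\mathbb{R}$ is \textit{$(a,n)$-admissible} if
\[
||x||_{P}\leq V(x)\leq a||x||_{P}\ \text{ for all }x,\qquad\mu_{V}(aQ)\geq e^{-n}
\]

\begin{lemma}
\label{step}
Suppose that an $(a,n)$-admissible function exists and that $P$ can be covered by at most $N$ translates of $\varepsilon Q$. Then an $(a+\Delta,\log(2N))$-admissible function exists, where $\Delta=\sqrt{(n+1)\varepsilon}$.
\end{lemma}

\begin{proof}
Let $V$ be $(a,n)$-admissible and define
\[
\rho(x)=\min_{y\in aQ}||x-y||_{P},\qquad W=V+\Delta\rho
\]
The function $\rho$ is even and convex, and $0\leq\rho(x)\leq||x||_{P}$. So $W$ is even and convex, and $||x||_{P}\leq W(x)\leq(a+\Delta)||x||_{P}$. Since $\rho$ vanishes on $aQ$, we have $\int e^{-\Delta\rho}d\mu_{V}\geq e^{-n}$. With $R=(n+1)/\Delta$ it follows that
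\[
\mu_{W}\{\rho>R\}\leq e^{n-\Delta R}=e^{-1}
\]
Thus the set $\{\rho\leq R\}=aQ+RP$ has $\mu_{W}$-measure at least $1/2$. It is covered by at most $N$ translates of $(a+R\varepsilon)Q=(a+\Delta)Q$, and one of these has measure at least $1/(2N)$. By Anderson's inequality \cite{An}, an even log-concave measure gives a symmetric convex set at least as much mass as any of its translates. Hence $\mu_{W}((a+\Delta)Q)\geq1/(2N)$.
\end{proof}

\begin{lemma}
\label{body}
There is a universal constant $b$ such that for every $d$ there exists a convex body $T=-T\subset\mathbb{R}^{d}$ with
\[
dP\subset T,\qquad\vol(T\cap bQ)\geq\tfrac{1}{4}\vol(T)
\]
\end{lemma}

\begin{proof}
The function $||\cdot||_{P}$ is $(1,d)$-admissible, because $\int e^{-||x||_{P}}dx=2^{d}=\vol(Q)$ and $||x||_{P}\leq\sqrt{d}\,||x||_{2}\leq d$ on $Q$. Let $2^{\ell}\leq d<2^{\ell+1}$. Apply lemma \ref{step} successively with the coverings of lemma \ref{cover} for $m=2^{\ell},2^{\ell-1},\ldots,1$.

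At the start of the stage with parameter $m$, either $n=d<2m$ (the first stage) or $n=\log2+4m\log(3ed/(2m))$. In both cases $n+1\leq5m\log(3ed/m)$. If $m=2^{\ell-k}$, then $2^{k}\leq d/m<2^{k+1}$, and the increment $\Delta$ of this stage satisfies
\[
\Delta^{2}=(n+1)\varepsilon_{m}\leq20\left(\frac{m}{d}\right)^{1/4}\log\frac{3ed}{m}\leq20(k+3)2^{-k/4}
\]
The sum of the increments is therefore bounded by a universal constant. After these stages $n=\log2+2\log(3ed)$. Apply lemma \ref{step} once more, using $P\subset\sqrt{2/d}\,Q$. Now $N=1$ and $\Delta^{2}=(n+1)\sqrt{2/d}\leq C$. We obtain an $(a,\log2)$-admissible function $V$ with $a\leq C$.

It remains to select a level set. The symmetric convex bodies $T_{t}=\{V\leq t\}$ satisfy $(t/a)P\subset T_{t}\subset tP$. Moreover
\[
J:=\int_{0}^{\infty}e^{-t}\vol(T_{t})dt=\int e^{-V}\geq\left(\frac{2}{a}\right)^{d},\qquad\int_{0}^{\infty}e^{-t}\vol(T_{t}\cap aQ)dt\geq\frac{J}{2}
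\]
Let $t_{0}=d/(4ea)$. The interval $(0,t_{0})$ contributes to the last integral at most
\[
\vol(t_{0}P)=\frac{(2t_{0})^{d}}{d!}\leq\left(\frac{2et_{0}}{d}\right)^{d}=\left(\frac{1}{2a}\right)^{d}\leq\frac{J}{4}
\]
Hence $\vol(T_{t}\cap aQ)\geq\frac{1}{4}\vol(T_{t})$ for some $t\geq t_{0}$. The body $T=4eaT_{t}$ contains $4et_{0}P=dP$, and at least a quarter of its volume lies in $4ea^{2}Q$.
\end{proof}

\begin{proof}[Proof of theorem 1]
With $T$ and $b$ from lemma \ref{body}, set $K=T\cap(b+1)Q$ and $s_{0}=\sqrt{d}/2$. For each $j$ consider
\[
A=\left(1-\frac{s_{0}}{d}\right)(T\cap bQ)+s_{0}v_{j}
\]
Since $dv_{j}\in T$, convexity gives $A\subset T$. Since $||s_{0}v_{j}||_{\infty}\leq1$, we also have $A\subset(b+1)Q$. So $A$ is a subset of $K$ that is symmetric about $s_{0}v_{j}$. By (\ref{half}), and because $s_{0}/d\leq1/2\leq s_{0}$,
\[
D_{K}(s_{0}v_{j})\geq\frac{1}{8}\left(1-\frac{s_{0}}{d}\right)^{d}\geq\frac{1}{8}e^{-2s_{0}}\geq\frac{1}{2}e^{-6s_{0}}
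\]
As $D_{K}$ is log-concave and $D_{K}(0)=1/2$, it follows that
\[
D_{K}(sv_{j})\geq\tfrac{1}{2}e^{-6s}\qquad(0\leq s\leq s_{0})
\]
For $\delta<e^{-1}$ and $s=\frac{1}{24}\min\{\log\delta^{-1},\sqrt{d}\}$, the right side is at least $\frac{1}{2}\delta^{1/4}\geq\delta$. Hence $sv_{j}\in K_{\delta}$. The body $(b+1)^{-1}K$ lies in $Q$ and satisfies (\ref{spikes}), and (\ref{main}) follows from lemma \ref{trace}.
\end{proof}

When $d=2^{\ell}$ the example can be taken to be isotropic. Index the coordinates by $\mathbb{Z}_{2}^{\ell}$ and let $(v_{j})$ be the Walsh basis. The construction is invariant under every isometry that preserves both $P$ and $Q$. These include the translations of the index group and multiplication by its characters, and only multiples of $I_{d}$ commute with all of them.

\section{Unconditional bodies}

Let $K$ be normalized and unconditional, let $k\geq2$ be an integer, and write $M(\theta)=||\langle X,\theta\rangle||_{L_{k}}$. Bobkov and Nazarov \cite{BN} proved that
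\begin{equation}
M(\theta)\leq C\left(\sqrt{k}\,||\theta||_{2}+k||\theta||_{\infty}\right)  \label{BN}
\end{equation}
Given $\theta$, let $I$ index its $\min\{k,d\}$ coordinates of largest absolute value. Then
\begin{equation}
M(\theta)\geq c\sum_{i\in I}|\theta_{i}|+c\Big(k\sum_{i\notin I}\theta_{i}^{2}\Big)^{1/2}  \label{Hi}
\end{equation}
For a vector of independent random signs this is Hitczenko's inequality \cite{Hi}. It passes to $X$ by Jensen's inequality and the contraction principle, since the signs of $X$ are independent of $(|X_{i}|)$ and $\mathbb{E}|X_{i}|\geq1/4$. Both bounds are discussed by Lata\l a \cite{La}, whose two-sided estimate for $M$ uses the same splitting of the coordinates. What we add is the choice of an ellipsoid.

\begin{proof}[Proof of theorem 2]
A diagonal map normalizes $K$. Let $p=\log\delta^{-1}$ and $k=\lceil p\rceil$. Define a Euclidean norm by
\[
N(\theta)^{2}=\sum_{i=1}^{d}m_{i}\theta_{i}^{2},\qquad m_{i}=||X_{i}||_{L_{k}}\in[1,Ck]
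\]
By (\ref{centroid}) and John's theorem, the upper bound follows once we show that $cN\leq M\leq C\sqrt{k}\,N$.

Unconditionality gives $m_{i}|\theta_{i}|\leq M(\theta)$ for every $i$. Hence by (\ref{Hi}),
\[
N(\theta)^{2}\leq M(\theta)\sum_{i\in I}|\theta_{i}|+Ck\sum_{i\notin I}\theta_{i}^{2}\leq CM(\theta)^{2}
\]
For the other direction, note that $|\theta_{i}|\leq||\theta||_{2}/\sqrt{k}$ when $i\notin I$. So (\ref{BN}) gives
\[
\Big\Vert\sum_{i\notin I}\theta_{i}X_{i}\Big\Vert_{L_{k}}\leq C\sqrt{k}\,||\theta||_{2}\leq C\sqrt{k}\,N(\theta)
\]
Put $U=\max_{i\in I}|X_{i}|/m_{i}$ and $W=\sum_{i\in I}|X_{i}|$. Then $\mathbb{E}U^{k}\leq k$. The variable $W$ is the maximum of at most $2^{k}$ signed sums, each of which has $L_{k}$ norm at most $Ck$ by (\ref{BN}), so $||W||_{L_{k}}\leq Ck$. By the Cauchy-Schwarz inequality, $(\sum_{i\in I}\theta_{i}X_{i})^{2}\leq N(\theta)^{2}UW$, and therefore
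\[
\Big\Vert\sum_{i\in I}\theta_{i}X_{i}\Big\Vert_{L_{k}}^{2}\leq N(\theta)^{2}||U||_{L_{k}}||W||_{L_{k}}\leq CkN(\theta)^{2}
\]
This proves the upper bound.

Now let $K=Q$. We may assume that $p\geq2$. Put $j=\min\{d,\lfloor p\rfloor-1\}$. Each vertex of $[-\frac{1}{2},\frac{1}{2}]^{j}\times\{0\}$ is the center of a box in $Q$ of relative volume $2^{-j}$. By (\ref{half}) it has depth at least $2^{-j-1}\geq\delta$. Thus the central section $Q_{\delta}\cap\mathbb{R}^{j}$ lies between $[-\frac{1}{2},\frac{1}{2}]^{j}$ and $[-1,1]^{j}$. Since the $j$-dimensional cube has distance $\sqrt{j}$ from the ball, $d_{BM}(Q_{\delta},B_{2}^{d})\geq\sqrt{j}/2$.
\end{proof}

\section{Bodies without symmetry}

As $\delta$ approaches $\gamma_{d}$, the inradius of $K_{\delta}$ may be as small as (\ref{inner}) allows. We show that the diameter must then be small as well. This follows from a quantitative form of the strict convexity of floating bodies \cite{SW2}.

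\begin{lemma}
\label{midpoint}
Let $d\geq2$, let $K\subset\mathbb{R}^{d}$ be normalized and let $\delta\geq1/4$. For all $x,y\in K_{\delta}$,
\[
D_{K}\left(\frac{x+y}{2}\right)\geq\delta+c||x-y||_{2}^{2}
\]
\end{lemma}

\begin{proof}
Translate $K$ so that $x=w$ and $y=-w$. Then $0\in K_{\delta}$. By Chebyshev's inequality $K_{\delta}$ lies within distance $2$ of the centroid, so $||w||_{2}\leq2$ and $||\mathbb{E}X||_{2}\leq2$. Fix $\theta\in S^{d-1}$ and write $w=w_{1}\theta+w_{2}u$, where $u\perp\theta$ is a unit vector and $w_{2}\geq0$. Define
\[
\Phi(t,s)=\mathbb{P}\{\langle X,\theta+su\rangle\geq t\}
\]
This function is $1$-Lipschitz in $t$. We must show that $\Phi(0,0)-\delta\geq c||w||_{2}^{2}$.

Let $f$ be the density of $(\langle X,\theta\rangle,\langle X,u\rangle)$. It is a log-concave density in the plane with identity covariance and bounded mean, so it satisfies the standard bound $f(z)\leq Ce^{-c||z||_{2}}$ (see e.g. \cite{Fr2}). Suppose that $||z||_{2}\leq1/8$. By log-concavity, $f\leq f(z)$ on some open half-plane whose boundary contains $z$. This half-plane has mass at least $\delta-1/8\geq1/8$, so $1/8\leq\sqrt{f(z)}\int\sqrt{f}$. Thus $f\geq c$ on the disc of radius $1/8$. In particular,
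\begin{equation}
\Phi(t,s)\leq\Phi(0,s)-c_{1}t\qquad(0\leq t\leq2,\ |s|\leq1)  \label{shift}
\end{equation}
The two bounds on $f$ also show that $g(v)=\int_{0}^{\infty}rf(rv)dr$ lies between $c$ and $C$ on the unit circle. By Ball's theorem \cite{Ba} (see section 2.5 of \cite{BGVV} for functions that are not even), $g^{-1/2}$ is convex and positively homogeneous. It is therefore $C$-Lipschitz. Integration over the two wedges swept out by a rotating line gives
\[
\Phi(0,s)-\Phi(0,0)=\int_{0}^{s}\left(g(-r,1)-g(r,-1)\right)dr
\]
The integrand is $C$-Lipschitz on $[-1,1]$. Hence for some $C_{1}\geq2c_{1}$,
\begin{equation}
\Phi(0,s)+\Phi(0,-s)\leq2\Phi(0,0)+C_{1}s^{2}\qquad(0\leq s\leq1)  \label{turn}
\end{equation}

Since $\pm w\in K_{\delta}$, we have $\Phi(|w_{1}|,0)\geq\delta$. By (\ref{shift}), $c_{1}|w_{1}|\leq\Phi(0,0)-\delta$. Next take $s=c_{1}w_{2}/C_{1}\leq1$, and consider the half-spaces through $w$ and $-w$ with normals $\theta+su$ and $\theta-su$ respectively. By (\ref{shift}) and (\ref{turn}),
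\begin{eqnarray*}
2\delta&\leq&\Phi(sw_{2}+w_{1},s)+\Phi(sw_{2}-w_{1},-s)\\
&\leq&2\Phi(0,0)+2|w_{1}|+C_{1}s^{2}-2c_{1}sw_{2}\\
&=&2\Phi(0,0)+2|w_{1}|-c_{1}^{2}w_{2}^{2}/C_{1}
\end{eqnarray*}
So both $w_{2}^{2}$ and $w_{1}^{2}\leq2|w_{1}|$ are at most $C(\Phi(0,0)-\delta)$.
\end{proof}

For the lower bound we need to know that depth in the simplex decreases slowly as one moves from the centroid towards a facet. The proof adapts Gr\"{u}nbaum's comparison with a cone.

\begin{lemma}
\label{simplex}
Let $S$ be a simplex of dimension $d\geq2$ and let $0<m\leq1$. The point $z$ whose barycentric coordinates $(x_{0},\ldots,x_{d})$ are proportional to $(m,1,\ldots,1)$ satisfies
\[
D_{S}(z)\geq\psi(m):=m(1+m/d)^{-d}
\]
\end{lemma}

\begin{proof}
Note that $\psi(1)=\gamma_{d}$ and
\begin{equation}
(\log\psi)^{\prime}(m)=\frac{1-m}{m}+\frac{m}{d+m}>0  \label{psi}
\end{equation}
A half-space with $z$ on its boundary has the form $\{\sum_{i}\lambda_{i}x_{i}\geq0\}$, where $m\lambda_{0}+\lambda_{1}+\cdots+\lambda_{d}=0$. Denote its relative volume in $S$ by $\Pi$. If $\lambda_{0}\geq0$, then it contains the centroid and $\Pi\geq\gamma_{d}\geq\psi(m)$. We may therefore assume that $\lambda_{0}=-1$.

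The barycentric coordinates of a uniform point of $S$ can be taken proportional to independent standard exponential variables $E_{0},\ldots,E_{d}$. Let $R=E_{1}+\cdots+E_{d}$ and $W=R^{-1}\sum_{i\geq1}\lambda_{i}E_{i}$. Then $W$ is independent of $(E_{0},R)$, and is an affine function of a uniform point of a $(d-1)$-simplex. It has mean $m/d$ and maximum $\omega=\max_{i\geq1}\lambda_{i}>0$. With $G(t)=\mathbb{P}\{W\geq t\}$ and $\kappa(t)=d(1+t)^{-d-1}$,
\[
\Pi=\mathbb{P}\{E_{0}\leq RW\}=\mathbb{E}\left(1-(1+W_{+})^{-d}\right)=\int_{0}^{\infty}\kappa(t)G(t)dt
\]
By the Brunn-Minkowski inequality, $g=G^{1/(d-1)}$ is concave on $(-\infty,\omega]$.

For $b>0$ let $a=b(g(0)^{-1}-1)\geq0$. Define $\widetilde{W}$ and $\widetilde{G}$ in the same way, with $(b,-a,\ldots,-a)$ in place of $(\lambda_{1},\ldots,\lambda_{d})$. Then
\[
\widetilde{G}(t)=\min\{1,l(t)_{+}^{d-1}\},\qquad l(t)=g(0)(1-t/b)
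\]
As $b$ runs through $(0,\infty)$, the integral $\int_{0}^{\infty}\kappa\widetilde{G}$ takes all values in $(0,G(0))$. Choose $b$ so that it equals $\Pi$.

The set $\{t\leq\omega:g(t)\geq l(t)\}$ is an interval containing $0$. Its right endpoint $t_{1}$ is positive, since otherwise $\int_{0}^{\infty}\kappa G<\int_{0}^{\infty}\kappa\widetilde{G}$. The concave function $g-l$ vanishes at $0$, so it is non-positive on $(-\infty,0)$. Thus $G\geq\widetilde{G}$ on $(0,t_{1})$ and $G\leq\widetilde{G}$ outside $[0,t_{1}]$. Since $\kappa$ is decreasing,
\[
\mathbb{E}W-\mathbb{E}\widetilde{W}=\int_{\mathbb{R}}(G-\widetilde{G})\leq\frac{1}{\kappa(t_{1})}\int_{0}^{\infty}\kappa\,(G-\widetilde{G})=0
\]
In other words, $m+(d-1)a\leq b$. On the other hand,
\[
\Pi=\mathbb{P}\{bE_{1}\geq E_{0}+a(E_{2}+\cdots+E_{d})\}=(1+1/b)^{-1}(1+a/b)^{-(d-1)}
\]
The inequality of arithmetic and geometric means now gives
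\[
\frac{m}{\Pi}=\left(m+\frac{m}{b}\right)\left(1+\frac{a}{b}\right)^{d-1}\leq\left(\frac{m+d}{d}\right)^{d}
\]
which says that $\Pi\geq\psi(m)$.
\end{proof}

\begin{proof}[Proof of theorem 3]
The case $d=1$ is trivial, so let $d\geq2$. Write $\eta=\gamma_{d}-\delta$. If $\delta\leq1/4$ then $\eta$ is of constant order, and if $\delta>1/4$ then $\log\delta^{-1}$ is of constant order.

For the upper bound, normalize $K$. The bound by $d$ is John's theorem, and the case $\delta\leq1/4$ follows from (\ref{sandwich}). Let $\delta>1/4$ and let $R$ be the diameter of $K_{\delta}$. Since $D_{K}$ is $1$-Lipschitz, lemma \ref{midpoint} shows that $K_{\delta}$ contains a ball of radius $cR^{2}$. Together with (\ref{inner}), this gives a ball of radius $\max\{\eta,cR^{2}\}\geq R\sqrt{c\eta}$ inside $K_{\delta}$. Hence $d_{BM}(K_{\delta},B_{2}^{d})\leq C/\sqrt{\eta}$.

Now let $S$ be a simplex with its centroid at the origin. The linear functions $y_{i}=(d+1)x_{i}-1$, $0\leq i\leq d$, sum to zero. By symmetry they all have the same range $[-\alpha,\beta]$ on $S_{\delta}$, and $\alpha\leq1$. Suppose that (\ref{BM}) holds for $T=S_{\delta}$, and let $h$ be the average over $i$ of $\max_{\mathcal{E}}y_{i}$. Maximize $\pm y_{i}$ over the three sets in (\ref{BM}) and average over $i$. The translations cancel, leaving $h\leq\alpha\leq\lambda h$ and $h\leq\beta\leq\lambda h$. Therefore
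\begin{equation}
d_{BM}(S_{\delta},B_{2}^{d})\geq\max\{\alpha/\beta,\beta/\alpha\}  \label{ratio}
\end{equation}

The cap $\{x_{0}\geq t\}$ has relative volume $(1-t)^{d}$, so $x_{0}\leq1-\delta^{1/d}$ on $S_{\delta}$. Shrink $S$ towards the vertex $x_{0}=1$ by the factor $(\delta/\gamma_{d})^{1/d}$. The centroid of the smaller simplex has $x_{0}=1-\delta^{1/d}$, and it lies in $S_{\delta}$ by Gr\"{u}nbaum's inequality. Thus $\beta=d(1-(\delta/\gamma_{d})^{1/d})$, and
\[
\tfrac{1}{2}\min\{\log(\gamma_{d}/\delta),d\}\leq\beta\leq\log(\gamma_{d}/\delta)
\]
If $\delta\leq1/4$, then $\log(\gamma_{d}/\delta)\geq\log\delta^{-1}-1\geq\frac{1}{4}\log\delta^{-1}$. The lower bound follows from (\ref{ratio}), since $\alpha\leq1$.

If $\delta>1/4$, then $\eta<1/4$ and $2\eta\leq\log(\gamma_{d}/\delta)\leq4\eta$. Let $u=\min\{\sqrt{\eta},d\eta\}\leq1/2$. Integrating (\ref{psi}) over $[1-u,1]$ gives
\[
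\log\frac{\gamma_{d}}{\psi(1-u)}\leq u^{2}+\frac{u}{d}\leq2\eta\leq\log\frac{\gamma_{d}}{\delta}
\]
So the point $z$ of lemma \ref{simplex} with $m=1-u$ belongs to $S_{\delta}$. At this point $y_{0}=-du/(d+m)\leq-u/2$. Hence $\alpha\geq u/2$ and $\beta\leq4\eta$, and (\ref{ratio}) yields
\[
d_{BM}(S_{\delta},B_{2}^{d})\geq\frac{u}{8\eta}=\frac{1}{8}\min\{\eta^{-1/2},d\}
\]
as required.
\end{proof}

\begin{thebibliography}{99}

\bibitem{An} Anderson, T. W.: The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. Amer. Math. Soc. \textbf{6}, 170-176 (1955)

\bibitem{Ba} Ball, K.: Logarithmically concave functions and sections of convex sets in $\mathbb{R}^{n}$. Studia Math. \textbf{88}, 69-84 (1988)

\bibitem{BN} Bobkov, S., Nazarov, F.: Large deviations of typical linear functionals on a convex body with unconditional basis. Stochastic inequalities and applications, Progr. Probab. \textbf{56}, 3-13 (2003)

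\bibitem{Br} Brazitikos, S.: A quantitative reverse Harg\'{e} inequality and applications in convex geometry. arXiv:2612.43060

\bibitem{BGVV} Brazitikos, S., Giannopoulos, A., Valettas, P., Vritsiou, B.-H.: Geometry of isotropic convex bodies. Math. Surveys Monogr. \textbf{196}, Amer. Math. Soc. (2014)

\bibitem{Ca} Carl, B.: Inequalities of Bernstein-Jackson-type and the degree of compactness of operators in Banach spaces. Ann. Inst. Fourier \textbf{35} (3), 79-118 (1985)

\bibitem{Fr1} Fresen, D.: Comments on the floating body and the hyperplane conjecture. arXiv:1102.2570

\bibitem{Fr2} Fresen, D.: A multivariate Gnedenko law of large numbers. Ann. Probab. \textbf{41}, 3051-3080 (2013)

\bibitem{GKM} Ghazi, B., Kumar, R., Manurangsi, P.: On avoiding the union bound when answering multiple differentially private queries. Conference on Learning Theory (2021)

\bibitem{GSTV} Giannopoulos, A., Stavrakakis, P., Tsolomitis, A., Vritsiou, B.-H.: Geometry of the $L_{q}$-centroid bodies of an isotropic log-concave measure. arXiv:1306.0246

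\bibitem{Gr} Gr\"{u}nbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math. \textbf{10}, 1257-1261 (1960)

\bibitem{Hi} Hitczenko, P.: Domination inequality for martingale transforms of a Rademacher sequence. Israel J. Math. \textbf{84}, 161-178 (1993)

\bibitem{KL} Klartag, B., Lehec, J.: Affirmative resolution of Bourgain's slicing problem using Guan's bound. arXiv:2412.15044

\bibitem{La} Lata\l a, R.: Moments of unconditional logarithmically concave vectors. Geometric aspects of functional analysis, Lecture Notes in Math. \textbf{2050}, 301-315 (2012)

\bibitem{LV} Lov\'{a}sz, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms \textbf{30}, 307-358 (2007)

\bibitem{MP} Milman, V., Pajor, A.: Isotropic position and inertia ellipsoids and zonoids of the unit ball of a normed $n$-dimensional space. Geometric aspects of functional analysis, Lecture Notes in Math. \textbf{1376}, 64-104 (1989)

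\bibitem{PW} Paouris, G., Werner, E.: Relative entropy of cone measures and $L_{p}$ centroid bodies. Proc. London Math. Soc. \textbf{104}, 253-286 (2012). Numbering as in arXiv:0909.4361

\bibitem{Sc} Sch\"{u}tt, C.: Entropy numbers of diagonal operators between symmetric Banach spaces. J. Approx. Theory \textbf{40}, 121-128 (1984)

\bibitem{SW1} Sch\"{u}tt, C., Werner, E.: The convex floating body. Math. Scand. \textbf{66}, 275-290 (1990)

\bibitem{SW2} Sch\"{u}tt, C., Werner, E.: Homothetic floating bodies. Geom. Dedicata \textbf{49}, 335-348 (1994)

\bibitem{Sp} Spencer, J.: Six standard deviations suffice. Trans. Amer. Math. Soc. \textbf{289}, 679-706 (1985)

\end{thebibliography}

\end{document}
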